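# Linearly Many Distance Calculations Suffice for Nearest-Neighbor Problems in Normed and Related Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $n$ points of a finite-dimensional normed space are accessible only through their distances, with no coordinates and no knowledge of the norm. We show that $O(n)$ distance calculations, on average over the random choices of the algorithm, give every distance within a factor $1+\varepsilon$ and the exact nearest neighbor of every point. Afterwards, $O(1)$ expected calculations find an approximate nearest neighbor of any query. They find the exact one if the query and the data are independent samples from a common, arbitrary distribution. The results hold in all metric spaces satisfying a simple angular condition. If the condition fails, then arbitrarily small perturbations of the metric force every exact algorithm that relies only on the metric axioms to make $\Omega(n^2)$ calculations for all nearest neighbors and $\Omega(n)$ per query. Only distance calculations are counted.**

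***Index Terms*—Average complexity, black-box model, metric spaces, nearest-neighbor search, randomized algorithms, spanners.**

## I. Introduction

When objects are compared by an expensive procedure, the cost of a proximity problem is essentially the number of times the procedure is called. Vidal [2] observed experimentally that a constant number of calls suffices for a nearest-neighbor query once all distances between the $n$ data points are known. Faragó, Linder, and Lugosi [1] proved a constant asymptotic average with only $O(n)$ calls in preprocessing; see also the experiments in [3]. Their theorem needs a regular distribution. More importantly, it needs a *basis*: a fixed set of reference points, supplied in advance, whose distance functions separate every pair of points in proportion to its distance. With a basis in hand, the metric is known up to a constant factor. They show that normed spaces have bases, but a basis may lie far from the data, and a black box offers no way of producing one.

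Later theory dispensed with the basis at the price of a logarithm. In spaces of bounded doubling dimension, $O(n\log n)$ calculations approximate all distances and prepare for approximate queries of cost $O(\log n)$ [6]; see [4], [5] for earlier work and [7] for a recent structure. A constant number of random reference points approximates most distances, but not all [9]. Kerber and Nigmetov [8] asked whether fewer calculations suffice when nothing else is counted, and left open whether their heuristic uses a linear number. For a metric known to be Euclidean, one can simply recover coordinates. For an unknown norm, we know of no previous bound below $O(n\log n)$.

This paper removes both the basis and the logarithm. In Section II, we introduce a class of metric spaces that contains all finite-dimensional normed spaces, and we give algorithms that find local reference points among the data. In Section III, we prove that in these spaces the whole metric is approximated with $O(n)$ expected calculations. The same bound holds for finding all nearest neighbors exactly, and the constant query cost of [1] follows for every distribution and every $n$. In Section IV, we show that our class is the largest one in which the bounds for the exact problems survive small perturbations of the metric, for algorithms that are correct on all metrics. Section V contains concluding remarks.

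## II. The Algorithms

Let $(D,\rho)$ be a metric space, and let $X=(x_1,\dots,x_n)$ be a list of its points, possibly with repetitions. An algorithm may compute $\rho$ between two data points, or between a data point and a query $q\in D$. All other operations are exact and free. Logarithms are to base 2, balls are closed, and a *scale* is an integer power of 2.

*Definition 1:* Let $0\le\beta\le1/2$. A set $F\subset D\setminus\{x\}$ is a *$\beta$-fan* at $x$ if
$$\rho(p,p')>\rho(x,p)-\beta\rho(x,p')\quad\text{for all distinct }p,p'\in F.\tag{1}$$
For $k\ge2$ and $0<\beta\le1/2$, the space has *type* $(k,\beta)$ if no $\beta$-fan has more than $k$ points. It has *finite type* if this holds for some such $k$ and $\beta$.

Thus, among any $k+1$ points, two are seen from $x$ in roughly the same direction. Related conditions are Federer's directional limitedness [10, §2.8.9] and the angular total boundedness of [11].

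*Example 1:* Every $d$-dimensional normed space has type $(5^d,1/2)$. Indeed, let $p,p'$ belong to a $1/2$-fan at $0$, with $\|p\|\ge\|p'\|$, and let $e,e'$ be the corresponding unit vectors. Since
$$\|p-p'\|\le\|p\|-\|p'\|+\|p'\|\,\|e-e'\|,$$
we have $\|e-e'\|>1/2$. Comparing volumes, there are at most $5^d$ such unit vectors.

*Example 2:* Suppose that the points of a fan at $x$ can be represented by vectors with $\|\tilde p-\tilde x\|=\rho(p,x)$ and $\|\tilde p-\tilde p'\|\ge\rho(p,p')$. Then the vectors form a fan too (compare [11, Lemma 8]). Hence the quotient of a $d$-dimensional normed space by a compact group of isometries has type $(5^d,1/2)$. This covers optimal matching distances between $m$-point multisets of $\mathbb R^d$, with $k=5^{md}$. By Toponogov's hinge comparison, complete $d$-dimensional Riemannian manifolds of nonnegative sectional curvature also have type $(5^d,1/2)$.

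*Example 3:* Consider sequences of at most $m$ points of $\mathbb R^d$ under the discrete Fréchet distance, that is, time warping with the maximum of the local costs. Identify sequences at distance zero. An optimal alignment of $p$ with $x$, padded to length $2m$, gives vectors $\tilde p,\tilde x\in(\mathbb R^d)^{2m}$ as in Example 2, for the maximum of the $2m$ norms. There are at most $4^m$ possibilities for $\tilde x$. Hence the type is $(4^m5^{2md},1/2)$.

The algorithms use $\beta$ but not $k$. Put
$$\eta=\beta/3,\qquad L=2/\eta.$$
Compute all $\rho(x_1,x_i)$, and choose a scale $T>2\max_i\rho(x_1,x_i)$. Then $T$ exceeds the diameter of $X$.

Some data points will be selected as *pivots*. When a pivot $p$ is selected, it receives an independent shift $U_p$, uniform on $[0,T)$. Given a set $P$ of pivots and a scale $t\le T$, two points $y,z\in D$ lie in the same *$t$-cell* if
$$\left\lfloor\frac{\rho(p,y)+U_p}{t}\right\rfloor=\left\lfloor\frac{\rho(p,z)+U_p}{t}\right\rfloor\quad\text{for all }p\in P.$$
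They lie in the same *$0$-cell* if $\rho(p,y)=\rho(p,z)$ for all $p\in P$. These partitions are nested. A cell is always considered together with its side $t$, and it is said to be contained only in cells of the same or a larger side.

If $P$ were a basis, every $t$-cell would have diameter $O(t)$. The first algorithm checks this with few calculations and selects new pivots wherever the check fails. It builds a tree whose nodes are pairs $(S,P)$, where $S\subset X$ and all distances between $S$ and $P$ are known. The root is $(X,\{x_1\})$.

*Algorithm 1:* **Processing a node $(S,P)$**

INITIALIZATION: All points of $S$ are active.

STEP 1: For $t=0$, and then for the scales $t\le T$ in increasing order, treat each $t$-cell $Q$ as follows. While $Q$ has at least two active points, let $a,b$ be the first and second of them in the list, and compute $\rho(a,b)$ unless it is known.

- If $\rho(a,b)\le Lt$, deactivate $b$ and link it to $a$.
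- Otherwise, declare $Q$ *thick*, with *witnesses* $a,b$, and leave $Q$.

STEP 2: For each maximal thick cell $Q$, with witnesses $a,b$, compute the distances from $a$ and $b$ to $S\cap Q$, and process the child $(S\cap Q,P\cup\{a,b\})$.

For sufficiently small $t>0$, the $t$-cells divide $S$ as the $0$-cells do, and the tests that failed at $t=0$ fail again. Thus only finitely many scales need attention. At $t=T$ no test fails, so maximal thick cells have $0<t<T$. A pivot is within distance $t$ of every point of its own $t$-cell, so witnesses are never old pivots, and the tree is finite.

Call a cell of the node $(S,P)$ *free* if it meets $S$ and is contained in no thick cell. For data points $x,y$, let $u(x,y)$ be the infimum of $T$ and of all values $4Lt$ such that $x,y\in S\cap Q$ for a free $t$-cell $Q$ of some node $(S,P)$.

*Lemma 1:* If $Q$ is a free $t$-cell of $(S,P)$, any two points of $S\cap Q$ are joined by a path of computed pairs of total length at most $4Lt$. Moreover,
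$$\rho\le u,\qquad u(x,z)\le\max\{u(x,y),u(y,z)\},$$
and $\rho(x,y)=0$ implies $u(x,y)=0$.

*Proof:* After $Q$ is treated, it has exactly one active point. Every point of $S\cap Q$ reaches that point by links. At most one of these links is made at each scale, because the first active point of a cell survives that scale. Their total length is at most $L(t+t/2+\cdots)=2Lt$. This proves the first assertion and $\rho\le u$.

A free cell either contains or misses each maximal thick cell of its node. Therefore any two of the sets $S\cap Q$ that define $u$ are nested or disjoint, which gives the second inequality. Finally, equal points belong to the same nodes, and at the last of these their common $0$-cell is free. □

We can now discard repetitions, since equal points are joined by computed paths of length zero. For a scale $s$, the relation $u\le s$ is an equivalence. Let $R_s$ consist of the first points of its classes. Then $R_{2s}\subset R_s$ and $R_T=\{x_1\}$.

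The second algorithm refines $u$. Fix $0<\varepsilon\le1$ and put $A=8+32/\varepsilon$. We construct sets $N_s$ such that:

(a) $N_{2s}\subset N_s\subset R_s$, and distinct points of $N_s$ are more than $s$ apart;

(b) every point of $R_s$ is within $s$ of $N_s$;

(c) $\rho(x,z)$ is known whenever $x\in R_s$, $z\in N_s$, and $\rho(x,z)\le As$.

By (b) and (c), for every data point $x$ we can name, at no cost, a point $\pi_s(x)\in N_s$ with $\rho(x,\pi_s(x))\le2s$.

*Algorithm 2:* **Refinement**

INITIALIZATION: Set $N_s=\{x_1\}$ for $s\ge T$. For $s=T/2,T/4,\dots$, do the following.

STEP 1: Call $x,z$ *adjacent* if $\rho(\pi_{2s}(x),\pi_{2s}(z))\le2As$. By (c) at scale $2s$, this can be decided at no cost.

STEP 2: Start with $N_s=N_{2s}$. For each $x\in R_s\setminus N_{2s}$ in turn, compute its distances to the adjacent points of $N_s$. If none is at most $s$, add $x$ to $N_s$.

STEP 3: Compute the distances of all remaining adjacent pairs in $R_s\times N_s$. Stop if $N_s=X$ and no two distinct points are within $As$.

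No distance is computed twice. Since $A\ge8$,
$$\rho(x,z)\le As\ \Longrightarrow\ x,z\text{ are adjacent}\ \Longrightarrow\ \rho(x,z)\le3As.\tag{2}$$
The first implication shows that (a)–(c) are maintained. Let $\hat\rho$ be the shortest-path distance in the graph of all pairs computed so far.

The third algorithm answers a query $q$ with tolerance $\gamma\in[0,1]$. It assumes preprocessing with $\varepsilon=1$.

*Algorithm 3:* **Nearest-neighbor searching**

STEP 1: Start at the root. At each visited node $(S,P)$, compute the distances from $q$ to the new pivots. If $q$ lies in a free cell, take the one of smallest side, and compute the distance from $q$ to one point of $S$ in it. If $q$ lies in a maximal thick cell, continue at the corresponding child. When the descent ends, let $y$ be the closest point found.

STEP 2: Set $W=\{y\}$. For $x\in X\setminus W$, maintain
$$\ell(x)=\max\Big\{\tfrac12\hat\rho(y,x)-\rho(q,y),\ \max_{p\in W}\big[\rho(q,p)-\hat\rho(p,x)\big]\Big\}.$$

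STEP 3: While some $x\in X\setminus W$ has $(1+\gamma)\ell(x)<\min_{p\in W}\rho(q,p)$, take one with the least $\ell(x)$, compute $\rho(q,x)$, and add $x$ to $W$.

STOP. The result is the point of $W$ closest to $q$.

Several ingredients are familiar. Dividing data by their distances to pivots goes back to [13], and shifted grids are standard [19]. The merging in Algorithm 1 resembles the doubling algorithm of [14]. Refining a crude ultrametric into nets is the plan of [6], and spanners are built from nets in [15]. The last two steps of Algorithm 3 are a best-first form of Vidal's method [2] with an approximate table.

*Theorem 1:* In every metric space and for all values of the shifts,
$$\rho\le\hat\rho\le(1+\varepsilon)\rho\quad\text{on }X.$$
Algorithm 3 returns a point within $(1+\gamma)\min_i\rho(q,x_i)$ of $q$.

*Proof:* Clearly $\rho\le\hat\rho$. By (c), each $z\in N_s$ has a known distance of at most $4s$ to $\pi_{2s}(z)$. Starting from the last scale, we see that each data point is joined to $N_s$ by a computed path of length at most $4s$.

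Given $x\ne y$, take the least scale $s$ with $\rho(x,y)\le(A-8)s$. It is larger than the last scale, and $16s<\varepsilon\rho(x,y)$. The paths from $x$ and $y$ end at points of $N_s$ at distance at most $\rho(x,y)+8s\le As$, so this distance is known. Hence
$$\hat\rho(x,y)\le\rho(x,y)+16s\le(1+\varepsilon)\rho(x,y).$$

For $\varepsilon=1$, it follows that $\ell(x)\le\rho(q,x)$. The stopping rule now gives the last assertion. □

## III. Probabilistic Analysis

Throughout this section, $D$ has type $(k,\beta)$, and $c$ denotes constants depending only on $\beta$. Expectations are over the shifts, and also over the points when these are random. The main results are the following.

*Theorem 2:* For any $n$ points of a metric space of type $(k,\beta)$ and any $0<\varepsilon\le1$, the expected number of distances computed by Algorithms 1 and 2 is at most
$$(2/\varepsilon)^{c\log k}\,n.$$

*Theorem 3:* In a metric space of type $(k,\beta)$, the following hold for every $n$.

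1. For any fixed data and query, and $0<\gamma\le1$, Algorithm 3 computes at most $(2/\gamma)^{c\log k}$ distances in expectation.
2. If $q,x_1,\dots,x_n$ are independent with a common Borel distribution, or merely exchangeable, Algorithm 3 with $\gamma=0$ finds the exact nearest neighbor with at most $k^c$ expected calculations.
3. For any $n\ge2$ points, the exact nearest neighbor of each among the others can be found with at most $k^cn$ expected calculations in total, preprocessing included.

*Remark:* In a $d$-dimensional normed space, the four bounds are $(2/\varepsilon)^{O(d)}n$, $(2/\gamma)^{O(d)}$, $2^{O(d)}$, and $2^{O(d)}n$, uniformly in the norm. Only the computed distances and the shifts need to be kept between queries, so the expected storage is linear. In part 2, some assumption on the query is necessary even in the plane [8, §5].

The idea of the proof is that the witnesses of a thick cell reveal a direction that the earlier pivots fail to see. This can happen only a bounded number of times along a branch. The tree therefore has bounded depth, however unbalanced it is. The random shifts make $u$ a good enough estimate that an average point takes part in the refinement at only a bounded number of scales before it enters the net.

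We need three geometric lemmas. The first is proven in Appendix A. Put $\lambda=(k+1)^{\lceil2/\beta\rceil}$ and $\Pi(a)=\lambda^{2+\log a}$ for $a\ge1$.

*Lemma 2:*

(i) A ball of radius $as$ contains at most $\Pi(a)$ points with mutual distances at least $s$.

(ii) For each scale $s$, let $M_s$ be a subset of a fixed $n$-point set, with mutual distances greater than $s$ and $M_{2s}\subset M_s$. Then at most $\Pi(a)n$ pairs $\{z,z'\}$ satisfy $z,z'\in M_s$ and $\rho(z,z')\le as$ for some $s$.

The second lemma is proven in Appendix B. It is close in spirit to Zolotov's use of a maximal set with small angles as a local coordinate system [12, Lemma 8]. Put $h=k(\lceil2/\eta\rceil+1)$.

*Lemma 3:* If $p_1,\dots,p_m\ne x$ and
$$|\rho(p_i,p_j)-\rho(p_i,x)|\le\eta\rho(p_j,x)\quad\text{for all }i<j,\tag{3}$$
then $m\le h$.

The third lemma controls near ties. Given a point $q$ and a finite nonempty set $Y$, write $r=\min_{x\in Y}\rho(q,x)$ and $g(x)=\rho(q,x)-r$. Let $w(q,Y)$ be the largest size of a set $V\subset Y$ such that
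$$g(x)\le r\ \text{ for all }x\in V,\qquad g(x)\le3\rho(x,x')\ \text{ for all distinct }x,x'\in V.\tag{4}$$
Note that $w(q,Y)=1$ if $q\in Y$.

*Lemma 4:* For every finite $Z\subset D$ with at least two points,
$$\sum_{q\in Z}w(q,Z\setminus\{q\})\le k^c|Z|.$$

The proof, in Appendix C, is a multiscale version of the argument that sphere-of-influence graphs are sparse [16], [17]. We can now analyze the tree. Put $H=2+\log(10L(2h+1))$.

*Lemma 5:*

(i) Algorithm 1 computes at most $5(h+1)n$ distances, and Step 1 of Algorithm 3 at most $3(h+1)$.

(ii) For data points $x\ne z$, we have $E\log(u(x,z)/\rho(x,z))\le H$.

(iii) Let $q$ be at distance $r$ from $X$, and let $y$ be found in Step 1 of Algorithm 3. If $r=0$, then $y=q$. Otherwise, $E\log(\rho(q,y)/r)\le H$.

*Proof:* Let $x$ belong to a node of depth $m$. Let $Q_1,\dots,Q_m$ be the thick cells leading to this node, with sides $t_1,\dots,t_m$. The witnesses of $Q_j$ are more than $Lt_j$ apart, so one of them, $p_j$, satisfies $\rho(x,p_j)>t_j/\eta$. For $i<j$, the point $p_i$ is among the pivots defining $Q_j$, and $x,p_j\in Q_j$. The left side of (3) is therefore at most $t_j$. By Lemma 3, $m\le h$.

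Next, we count the distinct pairs tested at a node $(S,P)$. Fewer than $|S|$ ever pass, because each success deactivates a point. Consider a pair that never passes, and suppose it is last tested in the $t$-cell $Q$. Then $0<t<T$. The $2t$-cell containing $Q$ must have a point of $S$ outside $Q$, since otherwise the same pair would be tested again.

Charge the pair to the set $S\cap Q$. A set is charged at most once, because it grows at only one scale and a cell has only one failed test. The charged sets are nonempty and pairwise nested or disjoint, so there are fewer than $2|S|$ of them. Including the distances to its new pivots, the node costs at most $5|S|$. The sets $S$ at a given depth are disjoint, and a query costs at most three calculations per visited node. This proves (i).

Now fix a data point $x$, a point $z\in D$, and a scale $t\le T$. The nodes containing $x$ form a path with at most $2h+1$ pivots. Each pivot $p$ is determined before its shift is drawn, and $T/t$ is an integer. The conditional probability that $p$ separates $x$ from $z$ at side $t$ is thus at most
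$$|\rho(p,x)-\rho(p,z)|/t\le\rho(x,z)/t.$$
Consequently, with probability at least
$$1-(2h+1)\rho(x,z)/t,\tag{5}$$
the points $x$ and $z$ share a $t$-cell at every node of the path.

Suppose this happens. At the last node of the path, $x$ lies in no thick cell. Hence there is a first node $(S,P)$ at which the common $t$-cell $Q$ is free. At each earlier node, $x$ and $z$ lie in the same maximal thick cell.

If $z$ is a data point, it follows that $z\in S\cap Q$, and so $u(x,z)\le4Lt$. If $z=q$, the search visits $(S,P)$ and examines a point of $S\cap Q$. Lemma 1 then gives $\rho(q,y)\le\rho(q,x)+4Lt$. For $t>T$, both inequalities hold trivially.

For the query, choose $x$ to be a nearest neighbor. If $r=0$, no pivot separates $x$ from $q$, and letting $t\to0$ gives $y=q$. In the other cases, let $t_0$ be the least scale that is at least $(2h+1)\rho(x,z)$, and apply (5) with $t=2^jt_0$. The ratio in (ii) or (iii) exceeds $10L(2h+1)2^j$ with probability at most $2^{-j}$. Summing over $j\ge0$ proves both bounds. □

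*Proof of Theorem 2:* By Lemma 5(i), only Algorithm 2 remains to be considered. By (2), every pair computed at scale $s$ lies in $R_s\times N_s$ and has distance at most $3As$. Apply Lemma 2(ii) to the pairs within $N_s$, and Lemma 2(i) to the others. The cost is at most
$$\Pi(3A)\Big(n+\sum_s(|R_s|-|N_s|)\Big).\tag{6}$$

Fix a minimum spanning tree $M$ of $(X,\rho)$. It does not depend on the shifts. Deleting its edges with $u(e)>s$ leaves components that each lie in one class of the relation $u\le s$. Thus
$$|R_s|\le1+\#\{e\in M:u(e)>s\}.$$
Deleting instead its edges with $\rho(e)>2s$ leaves components at mutual distance greater than $2s$. Each contains a point of $N_s$, since every data point is within $2s$ of $N_s$. Thus
$$|N_s|\ge1+\#\{e\in M:\rho(e)>2s\}.$$
Subtracting and summing over the scales, we obtain
$$\sum_s(|R_s|-|N_s|)\le\sum_{e\in M}\#\{s:\rho(e)/2\le s<u(e)\}\le\sum_{e\in M}\Big(2+\log\frac{u(e)}{\rho(e)}\Big).$$
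By Lemma 5(ii), the expectation of (6) is at most $\Pi(120/\varepsilon)(H+3)n$, which has the required form. □

*Proof of Theorem 3:* Let $r$ be the distance from $q$ to $X$, and put $g(x)=\rho(q,x)-r$. If $r=0$, then $y=q$, and Step 3 computes nothing. Assume $r>0$.

When a point $x$ is added to $W$, it has $\ell(x)\le r$. If a nearest neighbor is still outside $W$, this follows from the minimality of $\ell(x)$. Otherwise, it follows from the condition in Step 3.

The first term in the definition of $\ell$ now gives $\rho(y,x)\le4\rho(q,y)$, and so
$$\rho(q,x)\le5\rho(q,y).\tag{7}$$
The second term gives $g(p)\le2\rho(p,x)$ for each earlier $p\in W$. Hence $g(x)\le g(p)+\rho(p,x)\le3\rho(p,x)$. The final set $W$ therefore satisfies the second condition in (4).

For $j\ge0$, the points of $W$ with $2^jr<g(x)\le2^{j+1}r$ lie within $3\cdot2^jr$ of $q$ and are at least $2^jr/3$ apart. There are at most $\Pi(9)$ of them. By (7),
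$$\#\{x\in W:g(x)>r\}\le\Pi(9)\Big(4+\log\frac{\rho(q,y)}r\Big).\tag{8}$$
By Lemma 5, the expectation of (8) and the cost of Step 1 are both at most $k^c$. It remains to count the points of $W$ with $g(x)\le r$.

For part 1, suppose that $x$ is added after $p$. Then
$$\rho(q,p)-2\rho(p,x)\le\ell(x)<\rho(q,p)/(1+\gamma),$$
so $\rho(p,x)>\gamma r/4$. The remaining points lie within $2r$ of $q$, and there are at most $\Pi(8/\gamma)$ of them.

For part 2, their number is at most $w(q,X)$. Let each member of the list $q,x_1,\dots,x_n$ in turn be the query, with the others as data. A repeated member has $w=1$, and Lemma 4 bounds the sum for the rest. The total is at most $k^c(n+1)$. By exchangeability, used here as in [4], all $n+1$ terms have the same expectation. Hence $Ew(q,X)\le k^c$. No measurability problem arises: $D$ is separable by Lemma 2(i), and all quantities are Borel functions of the distances and shifts.

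For part 3, preprocess with $\varepsilon=1$. This identifies the repeated points. For each other point $q$, run Steps 2 and 3 on $X\setminus\{q\}$ with $\gamma=0$, starting from a point $y$ that minimizes $\hat\rho(q,y)$. Then $\rho(q,y)\le2r$, so by (8) the cost is at most $5\Pi(9)+w(q,X\setminus\{q\})$. Lemma 4 completes the proof. □

## IV. Lower Bounds

Finite type cannot be replaced by bounded doubling dimension in Theorem 2. Give two leaves of a complete binary tree distance $4^j$, where $j$ is the height of their lowest common ancestor. This space has doubling constant 2. Labeling its $n$ leaves produces $n!/2^{n-1}$ different metrics, and an approximation within a factor 2 distinguishes them all. A calculation has at most $\log n$ outcomes, so $\Omega(n\log n/\log\log n)$ calculations are needed on average.

For the exact problems, there is a converse. Call an algorithm *sound* if it answers correctly with probability one in every metric space. Our exact algorithms are sound by Theorem 1.

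*Definition 2:* A metric $\rho'$ on $Y\subset D$ is a *$\delta$-perturbation* if, for each $z\in Y$, the function $y\mapsto\rho'(y,z)-\rho(y,z)$ is $\delta$-Lipschitz with respect to $\rho$. In particular, $|\rho'-\rho|\le\delta\rho$.

*Theorem 4:* Let $D$ be any metric space.

1. If $D$ has type $(k,\beta)$, every $(\beta/3)$-perturbation of a subset has type $(k,\beta/2)$. Theorems 2 and 3 therefore hold uniformly for these perturbations.
2. If $D$ does not have finite type, then for every $\delta>0$ and $n\ge2$ there is a $\delta$-perturbation of a finite subset with the following properties. On some $n$ of its points, every sound algorithm for all nearest neighbors computes at least $\binom{n-1}2$ distances. For $n$ data points and a query drawn independently from some distribution on it, every sound exact search makes at least $(n-2)/4$ expected calculations, whatever its preprocessing.

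*Proof:* For part 1, put $\delta=\beta/3$, and let $p,p'$ be distinct points of a $(\beta/2)$-fan at $x$ for $\rho'$. Then
$$\begin{aligned}\rho(p,p')-\rho(p,x)&\ge\rho'(p,p')-\rho'(p,x)-\delta\rho(x,p')\\&>-\big(\tfrac\beta2(1+\delta)+\delta\big)\rho(x,p')\ \ge\ -\beta\rho(x,p').\end{aligned}$$
The set is thus a $\beta$-fan for $\rho$.

For part 2, assume $\delta\le1$ and put $\beta=\delta/4$. Take a $\beta$-fan $F$ with $(n+1)^2$ points, at some point $x$, and write $r_p=\rho(x,p)$. For distinct points of $F\cup\{x\}$, define
$$\rho'(p,p')=\rho(p,p')+\beta(r_p+r_{p'}).$$
The added term is itself a metric. It is at most $\delta\rho(p,p')$, because (1) gives $\rho(p,p')\ge\max\{r_p,r_{p'}\}/2$. Hence $\rho'$ is a $\delta$-perturbation.

Write $r'_p=\rho'(x,p)=(1+\beta)r_p$. By (1),
$$\rho'(p,p')>\max\{r'_p,r'_{p'}\}\quad\text{for distinct }p,p'\in F.\tag{9}$$
Order $F$ by nonincreasing $r'_p$. If $p$ precedes $p'$, lowering the single distance $\rho'(p,p')$ to $r'_p$ leaves a metric on $F$. Indeed, for any third point $z\in F$, (9) gives
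$$\rho'(p,z)\le r'_p+r'_z<r'_p+\rho'(p',z),$$
$$\rho'(p',z)\le r'_{p'}+r'_z<r'_p+\rho'(p,z).$$
In the new metric, $p'$ is the unique nearest neighbor of $p$. An algorithm that does not compute $\rho'(p,p')$ behaves identically in the two metrics. There are finitely many such modifications. Almost surely, then, a sound algorithm that reports a nearest neighbor of $p$ has computed the distance from $p$ to every later input point, except possibly the one it reports.

Summing over any $n$ points of $F$ gives $\binom{n-1}2$. For the query bound, use the uniform distribution on $F$. The $n+1$ samples are distinct with probability at least $1/2$. Given this, an average of $n/2$ data points come after the query. The expected cost is at least $(n/2-1)/2$. □

The exponential dependence on the dimension in Theorem 3(3) is also unavoidable for sound algorithms, whatever the norm.

*Theorem 5:* In every normed space of sufficiently large finite dimension $d$, there are arbitrarily large $n$ and sets of $n$ points on which every sound algorithm for all nearest neighbors computes $2^{\Omega(d)}n$ distances.

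*Proof:* We use a result of Bourgain, reported in [17] and sharpened in [18]. For an absolute $c_0>0$ and all large $d$, every $d$-dimensional normed space has at least $2^{c_0d}$ unit vectors with mutual distances greater than 1.

Choose a unit vector $v$ at which the norm is differentiable, with derivative $f$. Then $\|f\|=1$ and $\|tv+y\|=t+f(y)+o(1)$ as $t\to\infty$. Among the unit vectors above, choose a set $F$ of size $m\ge2^{c_0d}/4$ on which $f$ varies by at most $1/2$. For $n$ divisible by $m$, take the union of the sets $F+jtv$, $1\le j\le n/m$.

If $t$ is large, then $|\rho(z,p)-\rho(z,p')|<1$ whenever $p,p'$ lie in one copy and $z$ in another. Hence lowering any one distance within a copy to 1 again leaves a metric. The preceding argument shows that each copy costs at least $\binom{m-1}2$ calculations. The total is at least $(m-3)n/2$. □

## V. Conclusion

Faragó, Linder, and Lugosi interpreted the number of distance calculations as the extra price of working without coordinates. In metric spaces of finite type, this price is constant per point even when no reference points are supplied. It pays for an approximation of the entire metric. In particular, the computed pairs form a $(1+\varepsilon)$-spanner, so they contain a spanning tree within a factor $1+\varepsilon$ of the minimum. This gives a linear bound in the model of [8] for these spaces, although it does not decide whether the heuristic proposed there is linear.

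We have not bounded the side computations, and we have not treated the nonmetric dissimilarities allowed in [1]. The converse in Theorem 4 concerns sound algorithms for the exact problems, and it permits a small perturbation. It remains open to characterize the spaces in which linearly many calculations suffice without perturbation, or for approximation alone.

## Appendix A

*Proof of Lemma 2:* Put $\theta=1-\beta/2$. Consider points whose distances from $x$ lie in $(\theta R,R]$ and whose mutual distances exceed $\theta R$. They form a $\beta$-fan, since
$$\rho(x,p)-\beta\rho(x,p')\le R-\beta R/2=\theta R.$$
A maximal such set has at most $k$ points. Together with $x$, it gives a cover of the ball $B(x,R)$ by at most $k+1$ balls of radius $\theta R$.

Since $\theta^{2/\beta}<1/2$, every ball is covered by $\lambda$ balls of half its radius. After $\lfloor\log a\rfloor+2$ halvings, a ball of radius $as$ is covered by balls of diameter less than $s$. This proves (i).

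For (ii), let $s(z)$ be the supremum of the scales with $z\in M_s$. It is infinite for at most one point. Charge a pair to an endpoint $z$ with $s(z)\le s(z')$. Then $z'\in M_{s(z)}$ and $\rho(z,z')\le a\,s(z)$. By (i), each point is charged at most $\Pi(a)$ times. □

## Appendix B

*Proof of Lemma 3:* Write $r_i=\rho(x,p_i)$. For $i<j$,
$$r_j\le r_i+\rho(p_i,p_j)\le2r_i+\eta r_j,$$
and so $r_j<4r_i$. Put $J=\lceil2/\eta\rceil+1$, so that $(1+\eta)^{J-1}\ge4$. Color the index $i$ by the residue of $\lfloor\log_{1+\eta}r_i\rfloor$ modulo $J$.

Let $i<j$ have the same color. The integer part for $j$ cannot exceed that for $i$, since this would give $r_j>4r_i$. Thus $r_j<(1+\eta)r_i$, and
$$(1+\eta)r_j<(1+\eta)^2r_i\le(1+\beta)r_i.$$
Together with (3), this yields
$$\rho(p_i,p_j)\ge r_i-\eta r_j>\max\{r_i-\beta r_j,\ r_j-\beta r_i\}>0.$$
Each color class therefore consists of distinct points forming a $\beta$-fan at $x$. Hence $m\le Jk=h$. □

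## Appendix C

*Proof of Lemma 4:* Choose nested sets $M_{2s}\subset M_s\subset Z$, each maximal with mutual distances greater than $s$. Every point of $Z$ is within $s$ of $M_s$.

Call $(z,s)$ *crowded* if $z\in M_s$ and another point of $M_s$ is within $10s$ of $z$. A given pair $\{z,z'\}$ satisfies $s<\rho(z,z')\le10s$ for at most four scales. By Lemma 2(ii), the number of crowded pairs $(z,s)$ is at most $8\Pi(10)|Z|$.

For each $q\in Z$, let $r(q)$ be its distance from $Z\setminus\{q\}$, and let $V_q$ attain $w(q,Z\setminus\{q\})$. The sets $V_q$ of size one contribute at most $|Z|$ in total.

Suppose that $|V_q|\ge2$ and $x\in V_q$. Let $x'$ be the nearest other point of $V_q$, and put $\sigma=\rho(x,x')$. By (4), $\sigma\le4r(q)$. Take the scale $s$ with $4s<\sigma\le8s$, and points $z,z'\in M_s$ within $s$ of $x,x'$, respectively. Then $2s<\rho(z,z')\le10s$, so $(z,s)$ is crowded. Charge $(q,x)$ to $(z,s)$. By (4),
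$$r(q)>s,\qquad\rho(q,z)\le r(q)+3\sigma+s\le r(q)+25s.\tag{10}$$

A given $q$ charges $(z,s)$ at most once. Otherwise, two points of $V_q$ would be within $2s<\sigma$ of each other, contrary to the choice of $x'$.

If distinct points $q,q'$ both charge $(z,s)$, then $\rho(q,q')\ge r(q)$, and (10) gives
$$\rho(q,q')>s,\qquad\rho(q,q')\ge\rho(q,z)-25s.$$
By the first inequality, at most $\Pi(25/\beta)$ of the charging points lie within $25s/\beta$ of $z$. By the second, the others form a $\beta$-fan at $z$, so there are at most $k$ of them. Altogether,
$$\sum_{q\in Z}|V_q|\le\Big(1+8\Pi(10)\big(k+\Pi(25/\beta)\big)\Big)|Z|\le k^c|Z|.\qquad\square$$

## References

[1] A. Faragó, T. Linder, and G. Lugosi, "Fast nearest-neighbor search in dissimilarity spaces," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 15, pp. 957–962, 1993.

[2] E. Vidal, "An algorithm for finding nearest neighbours in (approximately) constant average time," *Patt. Recogn. Lett.*, vol. 4, pp. 145–157, 1986.

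[3] L. Micó, J. Oncina, and E. Vidal, "A new version of the nearest-neighbour approximating and eliminating search algorithm (AESA) with linear preprocessing time and memory requirements," *Patt. Recogn. Lett.*, vol. 15, pp. 9–17, 1994.

[4] K. L. Clarkson, "Nearest neighbor queries in metric spaces," *Discrete Comput. Geom.*, vol. 22, pp. 63–93, 1999.

[5] R. Krauthgamer and J. R. Lee, "Navigating nets: Simple algorithms for proximity search," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2004.

[6] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, pp. 1148–1184, 2006.

[7] J. Giliberti, S. Har-Peled, J. Sauer, and A. Vakilian, "Graph-based nearest-neighbor search without the spread," arXiv:2602.06633, 2026.

[8] M. Kerber and A. Nigmetov, "Metric spaces with expensive distances," arXiv:1901.08805, 2019.

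[9] J. Kleinberg, A. Slivkins, and T. Wexler, "Triangulation and embedding using small sets of beacons," *J. ACM*, vol. 56, no. 6, 2009.

[10] H. Federer, *Geometric Measure Theory*. New York: Springer, 1969.

[11] N. Lebedeva, S. Ohta, and V. Zolotov, "Self-contracted curves in spaces with weak lower curvature bound," arXiv:1902.01594, 2019.

[12] V. Zolotov, "Bi-Lipschitz embeddings of SRA-free spaces into Euclidean spaces," arXiv:1906.02477, 2019.

[13] W. A. Burkhard and R. M. Keller, "Some approaches to best-match file searching," *Commun. ACM*, vol. 16, pp. 230–236, 1973.

[14] M. Charikar, C. Chekuri, T. Feder, and R. Motwani, "Incremental clustering and dynamic information retrieval," in *Proc. ACM Symp. Theory Comput.*, 1997.

[15] J. Gao, L. J. Guibas, and A. Nguyen, "Deformable spanners and applications," *Comput. Geom.*, vol. 35, pp. 2–19, 2006.

[16] L. Guibas, J. Pach, and M. Sharir, "Sphere-of-influence graphs in higher dimensions," in *Intuitive Geometry* (Szeged, 1991), 1994, pp. 131–137.

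[17] Z. Füredi and P. A. Loeb, "On the best constant for the Besicovitch covering theorem," *Proc. Amer. Math. Soc.*, vol. 121, pp. 1063–1073, 1994.

[18] J. Arias-de-Reyna, K. Ball, and R. Villa, "Concentration of the distance in finite dimensional normed spaces," *Mathematika*, vol. 45, pp. 245–252, 1998.

[19] T. M. Chan, "Approximate nearest neighbor queries revisited," *Discrete Comput. Geom.*, vol. 20, pp. 359–373, 1998.
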